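# Low rank matrix approximation with sparse linear equality constraints: an Eckart–Young theorem up to an additive increase in rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nearest matrix of rank at most $r$, in the Frobenius norm, under linear equality constraints. Suppose that each column enters at most $\Delta$ constraints. We round a solution of the standard convex relaxation to a matrix of rank at most $r+\Delta+4$ that satisfies every constraint exactly. Its expected squared error is no larger than that of the best feasible matrix of rank at most $r$. Nothing is assumed about the target matrix or the total number of constraints. For this relaxation an increase of $\Delta-1$ can be necessary, and an increase of $\Delta^{1-\delta}$ is NP-hard to achieve. For prescribed entries whose pattern has degeneracy $D$, an increase of $O(\sqrt{Dr}+D)$ suffices. When both dimensions are at least $2r$, every such pattern has data for which the relaxation needs an increase larger than $D/4-1$. For the nearest low rank correlation matrix problem, rank $r+t+10$ gives the factor $1+30/t$ in expected squared error.

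## 1 Introduction

We write $\mathbb R^{p\times q}$ for the real $p\times q$ matrices and $\langle\cdot,\cdot\rangle$ for the trace inner product. The Frobenius, nuclear and operator norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$. The $j$th column of $X$ is $x_j$, and $X^+$ is the pseudoinverse of $X$.

This paper concerns the problem

$$\mathrm{opt}_r:=\inf\big\{\|X-G\|^2:\ \mathcal B(X)=d,\ \operatorname{rank}X\le r\big\},\tag{1}$$

where $G\in\mathbb R^{p\times q}$, the map $\mathcal B:\mathbb R^{p\times q}\to\mathbb R^s$ is linear, and the system $\mathcal B(X)=d$ is consistent. Without constraints, (1) is solved by the truncated singular value decomposition (SVD) [7]. Golub, Hoffman and Stewart [9] solved the case of prescribed columns, and Demmel [4] the case in which the free entries form a submatrix. For general patterns even feasibility is NP-hard [21]. Algebraic methods [15, 19] compute the critical points, whose number can be exponential.

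Jiang, Sun and Toh [12] replaced the rank constraint by a nuclear norm term and solved the resulting convex problem at large scale. Their first example prescribes thousands of entries in scattered positions. This leaves a basic question: can convex optimization produce a low rank matrix that keeps the structure exactly and is provably as good as the solution of (1)?

Repairing a truncated SVD does not suffice. Take $G=I_n$ and prescribe its diagonal. The Gram matrix of a unit norm tight frame has rank $r$ and squared error $n^2/r-n$. A correction of rank $t$ to a truncated SVD must have trace $n-r$, and hence squared norm at least $(n-r)^2/t$. For large $n$ this loses a factor of about $r/t$.

We use the convex relaxation

$$\mathrm{rel}_r:=\min\big\{F_r(X):=\|X-G\|^2+V_r(X)\ :\ \mathcal B(X)=d\big\},\tag{2}$$

where, in terms of the nonzero singular values $\sigma_i$ of $X$,

$$V_r(X):=\min\Big\{\sum_i\sigma_i^2\big(\pi_i^{-1}-1\big):\ 0<\pi_i\le1,\ \sum_i\pi_i\le r\Big\}.\tag{3}$$

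Since $V_r$ vanishes on matrices of rank at most $r$, we have $\mathrm{rel}_r\le\mathrm{opt}_r$. The function $\|X\|^2+V_r(X)$ is the square of the spectral $r$-support norm [18], and (2) is the relaxation studied by Grussler, Rantzer and Giselsson [10]. For correlation matrices, the corresponding Lagrangian dual appears in [8, 25].

These works prove exactness when a spectral gap is present at the dual solution. Without a gap, extreme point arguments in the manner of Barvinok and Pataki [1, 20] give rank $r+O(\sqrt s)$; see [16, 24]. That bound grows with the total number of constraints. Gaussian rank reduction [23] gives smaller ranks, but it satisfies the constraints only approximately.

We show that the increase in rank is controlled by the local sparsity of the constraints, much as discrepancy is in the Beck–Fiala theorem [2]. If each column of $X$ enters at most $\Delta$ constraints, then Theorem 1 gives

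$$\mathrm{opt}_{r+\Delta+4}\ \le\ \mathrm{rel}_r\ \le\ \mathrm{opt}_r.\tag{4}$$

No incoherence, spectral gap or constraint nondegeneracy is needed. For illustration, one pattern in [12] consists of $10^4$ random entries of a $100\times10^5$ matrix. Here $\sqrt s$ already equals the number of rows. A union bound gives $\Delta\le5$ with probability above $0.999$, so for a fully observed $G$ the increase in (4) is at most nine.

We also prove the following results.

* For prescribed entries with a pattern of degeneracy $D$, which allows both dense rows and dense columns, rank $r+O(D/\varepsilon)$ gives expected squared error at most $(1+\varepsilon)\mathrm{rel}_r$ for $0<\varepsilon\le1$. Rank $r+O(\sqrt{Dr}+D)$ gives $\mathrm{rel}_r$ itself (Theorem 2).
* For positive semidefinite matrices with a prescribed diagonal, rank $r+t+10$ gives the factor $1+30/t$ (Theorem 3).
* The increase in (4) is optimal up to an additive five. Moreover, when $p,q\ge2r$ and $r\to\infty$, the patterns for which $\mathrm{rel}_r$ is always attainable at rank $(1+o(1))r$ are exactly those with $D=o(r)$ (Theorems 2 and 4).

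The main tool is Proposition 2. It bounds the expected projector onto a Gaussian subspace with no multiplicative loss, at the price of four extra samples. Approximate versions are due to Dereziński, Liang, Liao and Mahoney [5] and to Dereziński and Rebrova [6]. Our proof combines their leave-one-out idea and an estimate of Halko, Martinsson and Tropp [11] with an induction on the effective dimension.

Problem (2) is a semidefinite program (SDP). Our theorems apply to every feasible point, so it is enough to solve this SDP approximately. The rounding algorithms use polynomially many arithmetic operations in expectation, with the SVD and Gaussian sampling as primitives.

Section 2 collects properties of $V_r$. Section 3 proves (4) and then treats general patterns of entries. Section 4 deals with semidefinite matrices, Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

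Let $X=\sum_i\sigma_iu_iv_i^T$, with $\sigma_1\ge\sigma_2\ge\cdots>0$, have rank larger than $r\ge1$. There is a unique $\theta=\theta_r>0$ such that $\sum_i\min\{\sigma_i/\theta,1\}=r$. Define

$$H=\sum_{\sigma_i\ge\theta}\sigma_iu_iv_i^T,\qquad L=X-H,\qquad P=\sum_{\sigma_i<\theta}\frac{\sigma_i}{\theta}u_iu_i^T,\tag{5}$$

and put $\Sigma=P(I-P)^{-1}$, $K=P(I-P)$ and $m=\operatorname{Tr}P$. Then $m=r-\operatorname{rank}H$ is a positive integer. We call this the *splitting of $X$ at level $r$*. The same splitting underlies minimum variance unbiased low rank approximation [3].

Part (a) below is known [10, 18]. It shows that (2) is an SDP.

**Proposition 1.** *Let $r'\ge r\ge1$ be integers.*

*(a) We have*

$$\|X\|^2+V_r(X)=\max_W\Big\{2\langle W,X\rangle-\sum_{i\le r}\sigma_i(W)^2\Big\}=\min\Big\{\operatorname{Tr}Z:\begin{bmatrix}Q&X\\X^T&Z\end{bmatrix}\succeq0,\ Q\preceq I,\ \operatorname{Tr}Q\le r\Big\}.$$

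*If $\operatorname{rank}X>r$, then*

$$V_r(X)=\theta^2\operatorname{Tr}K=\operatorname{Tr}(L^T\Sigma^+L).\tag{6}$$

*(b) $V_{r'}(X)\le(r/r')V_r(X)$.*

*(c) If $\operatorname{rank}X>r'$, then $V_{r'}(X)+(r'-r)\theta_{r'}^2\le V_r(X)$.*

*(d) For integers $j\ge0$ and $t\ge1$, $V_{j+t}(X)\le(\sum_{i>j}\sigma_i)^2/t$.*

*Proof.* (a) For feasible $(Q,Z)$ and any $W$,

$$\operatorname{Tr}Z\ge2\langle W,X\rangle-\langle Q,WW^T\rangle\ge2\langle W,X\rangle-\sum_{i\le r}\sigma_i(W)^2 .$$

Each $\pi$ admissible in (3) gives the feasible pair $Q=\sum\pi_iu_iu_i^T$, $Z=\sum(\sigma_i^2/\pi_i)v_iv_i^T$. If $\operatorname{rank}X\le r$, equality holds throughout for $\pi_i=1$ and $W=X$. Otherwise it holds for $\pi_i=\min\{\sigma_i/\theta,1\}$ and $W=\sum\max\{\sigma_i,\theta\}u_iv_i^T$, with common value $\|H\|^2+m\theta^2$. Substituting this $\pi$ in (3) gives (6).

(b) Put $c=r'/r$ and replace $\pi_i$ by $c\pi_i/(1-\pi_i+c\pi_i)\le\min\{1,c\pi_i\}$. This divides $\pi_i^{-1}-1$ by $c$.

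(c) Insert the maximizer $W$ for level $r'$ in the formula for level $r$. Its first $r'$ singular values are at least $\theta_{r'}$.

(d) Take $\pi_i=1$ for $i\le j$, and $\pi_i=\min\{1,t\sigma_i/\sum_{l>j}\sigma_l\}$ for $i>j$. ∎

We use two standard facts about a matrix $\Gamma$ with independent $N(0,1)$ entries. If $\Gamma$ is $j\times t$ with $t\ge j+2$, the inverse Wishart formula is

$$\mathbb E(\Gamma\Gamma^T)^{-1}=I/(t-j-1).\tag{7}$$

If $\Gamma$ has $t$ columns and $a$ is a vector, then

$$\mathbb E\|\mathrm{Diag}(a)\Gamma\|_2\le\|a\|+\sqrt t\,\|a\|_\infty,\qquad\operatorname{Var}\|\mathrm{Diag}(a)\Gamma\|_2\le\|a\|_\infty^2.\tag{8}$$

The first bound in (8) is [11, Proposition 10.1]. The second is the Gaussian Poincaré inequality.

## 3 A rounding algorithm for problems with sparse constraints

For any $\Sigma\succeq0$, define the effective dimension

$$\mathrm{df}(\Sigma)=\operatorname{Tr}\Sigma(I+\Sigma)^{-1}.$$

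Let $S_k$ be the span of $k$ independent $N(0,\Sigma)$ vectors, and let $\Pi_k$ be the orthogonal projector onto $S_k$. Put

$$E_k(\Sigma)=\mathbb E\operatorname{Tr}\Sigma(I-\Pi_k).$$

This is the expected squared distance from a further independent $N(0,\Sigma)$ vector to $S_k$. Note that $E_k(c\Sigma)=cE_k(\Sigma)$ for $c>0$.

In the next two lemmas, $\Sigma=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>0$, and $\Sigma_{-i}$ is obtained by deleting row and column $i$. We realize $S_k$ as the range of $\Sigma^{1/2}\Gamma$, where $\Gamma$ is an $n\times k$ standard Gaussian matrix with rows $z_i^T$. If $n\le k$, then $\Pi_k=I$ almost surely.

**Lemma 1.** *Let $k\ge3$ and $\tau>0$. If $E_{k-1}(\Sigma_{-i})\le(k-2)\tau$, then $\mathbb E(I-\Pi_k)_{ii}\le\tau/(\tau+\lambda_i)$.*

*Proof.* We may assume $n>k$. Then $A=\sum_{j\ne i}\lambda_jz_jz_j^T$ is almost surely invertible. The Sherman–Morrison formula gives

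$$(I-\Pi_k)_{ii}=\frac{\zeta}{\zeta+\lambda_i},\qquad\zeta=\frac1{z_i^TA^{-1}z_i}.$$

The matrix $A$ is independent of $z_i$, and its law is invariant under orthogonal conjugation. Hence

$$\mathbb E\zeta=\mathbb E\|z_i\|^{-2}\cdot\mathbb E\frac1{(A^{-1})_{11}}=\frac{E_{k-1}(\Sigma_{-i})}{k-2}\le\tau.$$

Here we used that $A$ is the Gram matrix of $k$ independent $N(0,\Sigma_{-i})$ vectors. Thus $1/(A^{-1})_{11}$ is the squared distance from the first of them to the span of the others. The function $\zeta\mapsto\zeta/(\zeta+\lambda_i)$ is increasing and concave, so Jensen's inequality completes the proof. ∎

**Lemma 2.** *If $m\ge0$ is an integer and $\mathrm{df}(\Sigma)\le m$, then $E_{m+3}(\Sigma)\le m+2$.*

*Proof.* We use induction on $m$, for all dimensions at once. For $m=0$ we must have $n=0$, and there is nothing to prove. Let $m\ge1$ and $k=m+3$. We may assume $n>k$. After multiplying $\Sigma$ by a constant that is at least one, we may also assume $\mathrm{df}(\Sigma)=m$. Put

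$$\pi_i=\frac{\lambda_i}{1+\lambda_i},\qquad w_i=\pi_i(1-\pi_i)\le\frac14,\qquad\kappa=\sum_iw_i.$$

*Case 1: $\kappa\le1$.* Let $h$ be the number of indices with $\lambda_i\ge1$, and let $T$ be the sum of the remaining $\lambda_i$. Considering $\pi_i\le1/2$ and $\pi_i\ge1/2$ separately gives $\min\{\lambda_i,1\}\le\pi_i+2w_i$. Therefore

$$h+T\le m+2\kappa\le k-1.$$

Since $n>k>h$, we have $T>0$, and so $h\le k-2$.

We now argue as in [11, Theorem 10.5]. Let $\xi\sim N(0,I_n)$ be independent of $\Gamma$. Let $\Gamma_1$ and $\xi_1$ consist of the $h$ rows with $\lambda_i\ge1$, and put $c=\Gamma_1^+\xi_1$. By (7), $\mathbb E\|c\|^2=h/(k-h-1)$. The vector $\xi-\Gamma c$ vanishes in these $h$ rows, and the other rows of $\xi$ and $\Gamma$ are independent of $c$. Hence

$$E_k(\Sigma)\le\mathbb E\|\Sigma^{1/2}(\xi-\Gamma c)\|^2=\frac{(k-1)T}{k-h-1}\le k-1=m+2.$$

*Case 2: $\kappa>1$.* Put $y_i=(1-\pi_i)/(\kappa-w_i)$. Since $\kappa-w_i>1-\pi_i$, we have $0<y_i<1$. The function $x\mapsto\mathrm{df}(x\Sigma_{-i})$ is concave. At $x=1$ it has value $m-\pi_i$ and derivative $\kappa-w_i$. Thus

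$$\mathrm{df}\big((1-y_i)\Sigma_{-i}\big)\le m-\pi_i-y_i(\kappa-w_i)=m-1.$$

The induction hypothesis gives $E_{m+2}(\Sigma_{-i})\le(m+1)/(1-y_i)$. Applying Lemma 1 with $\tau=1/(1-y_i)$ for each $i$, we obtain

$$E_{m+3}(\Sigma)\le\sum_i\frac{\lambda_i}{1+\lambda_i(1-y_i)}=\sum_i\frac{\pi_i}{1-\pi_iy_i}=m+\sum_i\frac{\pi_iw_i}{\kappa-2w_i}\le m+\frac{\kappa}{\kappa-1/2}<m+2.\qquad∎$$

**Proposition 2.** *If $\Sigma\succeq0$ and $k\ge\mathrm{df}(\Sigma)+4$, then*

$$\mathbb E(I-\Pi_k)\preceq(I+\Sigma)^{-1}.$$

*Proof.* Both sides act as the identity on $\ker\Sigma$, so we may assume that $\Sigma$ is diagonal and positive definite. Changing the signs of rows of $\Gamma$ shows that $\mathbb E\Pi_k$ is diagonal. Lemma 2 with $m=k-4$ gives $E_{k-1}(\Sigma_{-i})\le k-2$. Now apply Lemma 1 with $\tau=1$. ∎

Taking traces shows that this conclusion is impossible for $k<\mathrm{df}(\Sigma)$.

The definition of $S_k$ does not refer to an inner product. We can therefore apply Proposition 2 to the same subspace with a different norm for each column. An equality constraint corresponds to an infinite weight in one direction, and it raises the effective dimension by at most one.

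**Proposition 3.** *Let $\Sigma,C\succeq0$ be $p\times p$ matrices, and let $K=\Sigma(I+\Sigma)^{-2}$. Let $B$ be a matrix with $p$ columns, and suppose that*

$$k\ge\mathrm{df}(\Sigma)+\operatorname{rank}B+\langle K,C\rangle+4.$$

*Then, for all $w\in\mathbb R^p$ and $\ell\in\operatorname{range}\Sigma$,*

$$\mathbb E\min_{y\in S_k,\ By=B\ell}\big\{\|y-w\|^2+(y-\ell)^TC(y-\ell)\big\}\le\|\ell-w\|^2+\ell^T\Sigma^+\ell.\tag{9}$$

*In particular, the minimization is almost surely feasible.*

*Proof.* For $\mu>0$ let $M=I+C+\mu B^TB$. Completing the square gives

$$f_\mu(y):=\|y-w\|^2+(y-\ell)^T(M-I)(y-\ell)=\|M^{1/2}y-b\|^2+c$$

for a deterministic vector $b$ and scalar $c$. Put $A=M^{1/2}\Sigma^{1/2}$. The space $M^{1/2}S_k$ is spanned by $k$ independent $N(0,AA^T)$ vectors, and

$$\mathrm{df}(AA^T)=\mathrm{df}(\Sigma^{1/2}M\Sigma^{1/2}).$$

The function $\mathrm{df}$ is concave on the positive semidefinite cone, with gradient $(I+\Sigma)^{-2}$ at $\Sigma$. Hence

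$$\mathrm{df}(\Sigma+\Sigma^{1/2}C\Sigma^{1/2})\le\mathrm{df}(\Sigma)+\langle K,C\rangle.$$

If $0\preceq N\preceq N'$, then $(I+N)^{-1}-(I+N')^{-1}$ lies between $0$ and $I$ and has the same rank as $N'-N$. So the term $\mu B^TB$ raises $\mathrm{df}$ by at most $\operatorname{rank}B$. It follows that $k\ge\mathrm{df}(AA^T)+4$. Proposition 2 now gives

$$\mathbb E\min_{S_k}f_\mu\le c+b^T(I+AA^T)^{-1}b=\min_a\big\{f_\mu(\Sigma^{1/2}a)+\|a\|^2\big\}\le\|\ell-w\|^2+\ell^T\Sigma^+\ell,$$

where the last step takes $a=(\Sigma^{1/2})^+\ell$.

Since $f_\mu(y)\ge\|y-w\|^2$, compactness shows that $\min_{S_k}f_\mu$ increases to the constrained minimum in (9) as $\mu\to\infty$. The limit is $+\infty$ if the constraints are infeasible. Monotone convergence proves the claim. ∎

Write $\mathcal B(X)=\sum_jB_jx_j$, and suppose that $\operatorname{rank}B_j\le\Delta$ for all $j$. This holds whenever each column enters at most $\Delta$ constraints. A single constraint may involve many columns.

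---

**Algorithm 1.** Given $\bar X$ with $\mathcal B(\bar X)=d$.

Step 1. If $\operatorname{rank}\bar X\le r$, return $\bar X$. Otherwise compute its splitting (5) at level $r$, and set $G^0=G-H$.

Step 2. Let $S$ be the span of $m+\Delta+4$ independent $N(0,\Sigma)$ vectors.

Step 3. For each column $\ell_j$ of $L$, compute
$$y_j=\operatorname{argmin}\{\|y-g^0_j\|^2:\ y\in S,\ B_jy=B_j\ell_j\}.$$
Return $X=H+Y$.

---

**Theorem 1.** *Suppose that $\operatorname{rank}B_j\le\Delta$ for all $j$. Almost surely, Algorithm 1 returns a matrix $X$ with $\mathcal B(X)=d$ and $\operatorname{rank}X\le r+\Delta+4$. Moreover,*

$$\mathbb E\|X-G\|^2\le F_r(\bar X).$$

*In particular, (4) holds.*

*Proof.* We may assume $\operatorname{rank}\bar X>r$. Since $\mathrm{df}(\Sigma)=m$, Proposition 3 applies to every column with $C=0$. Thus Step 3 is almost surely well defined, and $\mathcal B(Y)=\mathcal B(L)$. The rank of $X$ is at most $(r-m)+(m+\Delta+4)$. Summing (9) over the columns and using (6) gives

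$$\mathbb E\|Y-G^0\|^2\le\|L-G^0\|^2+\operatorname{Tr}(L^T\Sigma^+L)=F_r(\bar X).$$

For (4), let $\bar X$ solve (2) and choose an outcome whose squared error is at most the mean. ∎

By Markov's inequality, for $0<\varepsilon\le1$ the best of $O(\varepsilon^{-1}\log(1/\eta))$ runs has squared error at most $(1+\varepsilon)F_r(\bar X)$ with probability at least $1-\eta$.

*Remark 1.* The algorithm preserves $\mathcal B(\bar X)$. The equations may therefore be replaced by any convex constraint on $\mathcal B(X)$.

General least squares objectives can also be treated. Let $f(X)=\|\mathcal A(X)-b\|^2$, where $\mu_1I\preceq\mathcal A^*\mathcal A\preceq\mu_2I$ and $\mu_1>0$. Then $f+\mu_1V_r$ is a convex relaxation of $f$ under the rank constraint. For $G=\bar X-\nabla f(\bar X)/(2\mu_2)$ we have

$$f(X)-f(\bar X)\le\mu_2\big(\|X-G\|^2-\|\bar X-G\|^2\big).$$

By Proposition 1(b), Algorithm 1 at level $\lceil r\mu_2/\mu_1\rceil$ gives $\mathbb Ef(X)\le f(\bar X)+\mu_1V_r(\bar X)$.

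Theorem 1 also yields a worst-case guarantee for the nuclear norm model of [12] when $G$ is fully observed. The first half of the proof is a standard oracle inequality argument; compare [14].

**Corollary 1.** *Under the assumption of Theorem 1, let $0<\mathrm{opt}_r<\infty$ and $\rho^2=\mathrm{opt}_r/(3r)$. Let $\bar X$ minimize $\frac12\|X-G\|^2+\rho\|X\|_*$ subject to $\mathcal B(X)=d$. Then Algorithm 1 at level $2r$ returns a feasible $X$ with*

$$\operatorname{rank}X\le2r+\Delta+4,\qquad\mathbb E\|X-G\|^2\le\tfrac43\,\mathrm{opt}_r.$$

*Proof.* Let $X^*$ solve (1). Put $a=\|\bar X-X^*\|$ and $\tau=\sum_{i>r}\sigma_i(\bar X)$. Strong convexity gives

$$\|\bar X-G\|^2+2\rho\|\bar X\|_*+a^2\le\mathrm{opt}_r+2\rho\|X^*\|_*.$$

The triangle inequality for the sum of the $r$ largest singular values gives $\|X^*\|_*\le\|\bar X\|_*-\tau+\sqrt r\,a$. Hence

$$\|\bar X-G\|^2+2\rho\tau\le\mathrm{opt}_r+\rho^2r=4\rho^2r.$$

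Thus $\tau\le2\rho r$, and Proposition 1(d) gives $V_{2r}(\bar X)\le\tau^2/r\le2\rho\tau$. So $F_{2r}(\bar X)\le4\rho^2r=\frac43\mathrm{opt}_r$. ∎

### 3.1 Arbitrary patterns of prescribed entries

Let the constraints be $X_\Omega=G_\Omega$ for a nonempty set $\Omega$ of positions. Other prescribed values reduce to this case, since changing $G$ on $\Omega$ changes the objective by a constant on the feasible set.

Call the rows and columns *lines*. A row and a column are *neighbors* if they meet in $\Omega$. The *degeneracy* $D\ge1$ of $\Omega$ is the least integer for which the lines can be ordered so that each has at most $D$ earlier neighbors. Fix such an order, and let $N(v)$ be the set of earlier neighbors of the line $v$.

The degeneracy is at most the largest number of prescribed entries in a column, but it can be far smaller. For example, the union of the diagonal, one full row and one full column has $D\le3$.

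We first construct an unbiased low rank completion of a residual on $\Omega$. Choosing vectors one vertex at a time is a classical way to build orthogonal representations and completions [13, 17]. Here we must also control the mean and the variance.

**Lemma 3.** *Let $t\ge10D$ be an integer, and let $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R^q$. Let $R$ be supported on $\Omega$, with $R_{ij}=\alpha_i\beta_j\gamma_{ij}$ there. Write $\gamma_{uv}$ for the value of $\gamma$ where the lines $u$ and $v$ meet, and suppose that $\sum_{u\in N(v)}\gamma_{uv}^2\le1$ for every line $v$. Then one can sample a matrix $Z$ such that*

$$\operatorname{rank}Z\le4t,\qquad Z_\Omega=R_\Omega,\qquad\mathbb EZ=R,\qquad\mathbb E\|Z-R\|^2\le\frac{75}{t}\|\alpha\|^2\|\beta\|^2.$$

*Proof.* We may assume that $\alpha$ and $\beta$ are nonzero. Fewer than $t$ rows have $\alpha_i^2>\|\alpha\|^2/t$, and fewer than $t$ columns have $\beta_j^2>\|\beta\|^2/t$. Set $Z=R$ on these lines, which costs rank at most $2t$, and remove them from all the sets $N(v)$. It remains to define the submatrix $Z^0$ on the other lines.

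*Construction.* Give each remaining line $v$ an independent vector $\xi_v\sim N(0,I_t)$. Let $c_v$ be the least norm solution of

$$\langle\xi_u,c_v\rangle=\gamma_{uv},\qquad u\in N(v).$$

Put $\nu=t-D-1$, so that $\nu\ge4t/5\ge8D$. By (7), $\mathbb E\|c_v\|^2\le1/\nu$.

We define vectors $a_v\in\mathbb R^t$ in the given order. For a set $N$ of at most $D$ lines already treated, let $T_N$ be the $t\times t$ matrix that maps $\xi_u$ to $a_u$ for $u\in N$ and vanishes on the orthogonal complement of these $\xi_u$. Set

$$a_v=c_v-T_{N(v)}^T\xi_v,\qquad Z^0_{ij}=\alpha_i\beta_j\big(\langle\xi_i,a_j\rangle+\langle a_i,\xi_j\rangle\big),$$

where $i$ denotes a row and $j$ a column. Then $\operatorname{rank}Z^0\le2t$. If $u$ precedes $v$, we have

$$\langle\xi_u,a_v\rangle+\langle a_u,\xi_v\rangle=\langle\xi_u,c_v\rangle+\langle a_u-T_{N(v)}\xi_u,\xi_v\rangle.\tag{10}$$

For $u\in N(v)$ the right side equals $\gamma_{uv}$. Hence $Z_\Omega=R_\Omega$.

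*Second moments.* We claim that

$$\mathbb E\|T_N\|^2\le2|N|/\nu^2\qquad\text{whenever }|N|\le D.\tag{11}$$

This is clear for the empty set. Otherwise we use induction on the last line $u$ of $N$. Let $N'=N\setminus\{u\}$, and let $J$ be the orthogonal projector onto the span of $\{\xi_w:w\in N'\}$. Put $\hat\xi=(I-J)\xi_u$ and $M=T_{N(u)}^T+T_{N'}$. Then

$$T_N=T_{N'}+\frac{(c_u-M\xi_u)\hat\xi^T}{\|\hat\xi\|^2},\qquad\|T_N\|^2=\|T_{N'}\|^2+\frac{\|c_u-M\xi_u\|^2}{\|\hat\xi\|^2}.$$

Condition on the vectors $\xi_w$ for $w$ before $u$. This fixes $c_u$, $M$, $J$ and $T_{N'}$. With $t'=t-|N'|\ge\nu+2$, the conditional expectations are

$$\mathbb E\frac1{\|\hat\xi\|^2}=\frac1{t'-2},\qquad\mathbb E\frac{\xi_u}{\|\hat\xi\|^2}=0,\qquad\mathbb E\frac{\xi_u\xi_u^T}{\|\hat\xi\|^2}=\frac{J}{t'-2}+\frac{I-J}{t'}\preceq\frac I\nu.$$

The induction hypothesis gives $\mathbb E\|M\|^2\le8D/\nu^2\le1/\nu$. Therefore

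$$\mathbb E\|T_N\|^2\le\mathbb E\|T_{N'}\|^2+\frac{\mathbb E\|c_u\|^2+\mathbb E\|M\|^2}{\nu}\le\frac{2|N'|}{\nu^2}+\frac2{\nu^2},$$

which proves (11). It follows that

$$\mathbb E\|a_v\|^2\le\frac1\nu+\frac{2D}{\nu^2}\le\frac{25}{16t}.$$

*Conditioning.* Write $Z^0=\Phi_1A_2^T+A_1\Phi_2^T$. Here the rows of $\Phi_1$, $A_1$, $\Phi_2$ and $A_2$ are $\alpha_i\xi_i^T$, $\alpha_ia_i^T$, $\beta_j\xi_j^T$ and $\beta_ja_j^T$, respectively. Let $\mathcal E$ be the event

$$\|\Phi_1\|_2\le3\|\alpha\|,\qquad\|\Phi_2\|_2\le3\|\beta\|.$$

By (8) and Chebyshev's inequality, $\Pr(\mathcal E)\ge1-2/t\ge4/5$. We sample conditionally on $\mathcal E$, by rejection. Then

$$\mathbb E\big[\|Z^0\|^2\mid\mathcal E\big]\le\frac54\cdot18\,\big(\|\alpha\|^2\,\mathbb E\|A_2\|^2+\|\beta\|^2\,\mathbb E\|A_1\|^2\big)\le\frac{75}t\|\alpha\|^2\|\beta\|^2.$$

The nonzero entries of $Z-R$ are entries of $Z^0$ outside $\Omega$, so this proves the second moment bound.

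Finally, $\mathcal E$ is invariant under a change of sign of any single $\xi_v$. Suppose that $u$ precedes $v$ and $u\notin N(v)$. The first term on the right of (10) is odd in $\xi_u$, and the second is odd in $\xi_v$. Both are integrable, so both have conditional mean zero. Thus $\mathbb EZ=R$. ∎

Split $\Omega$ into two sets. The set $\Omega_1$ contains the positions whose column comes after their row, and $\Omega_2$ contains the rest. Then $\Omega_1$ has at most $D$ positions in each column, and $\Omega_2$ has at most $D$ positions in each row. The next algorithm enforces $\Omega_1$ exactly, penalizes errors on $\Omega_2$, and then repairs them.

---

**Algorithm 2.** Given $\bar X$ with $\bar X_\Omega=G_\Omega$, and an integer $t\ge10D$.

Step 1. If $\operatorname{rank}\bar X\le r$, return $\bar X$. Otherwise compute its splitting at level $r$. Set $G^0=G-H$, $\omega=D+5$ and
$$W=\theta\sum_{\sigma_i<\theta}u_iv_i^T,\qquad\beta_j^2=\sum_{i:(i,j)\in\Omega_2}K_{ii}.$$

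Step 2. Let $S$ be the span of $m+2\omega$ independent $N(0,\Sigma)$ vectors. For each $j$, let $y_j$ minimize
$$\|y-w_j\|^2+\frac{\omega}{\beta_j^2}\sum_{i:(i,j)\in\Omega_2}\langle e_i,y-\ell_j\rangle^2$$
over $y\in S$, subject to $\langle e_i,y-\ell_j\rangle=0$ for $(i,j)\in\Omega_1$ and $\langle w_j-g_j^0,y-\ell_j\rangle=0$.

Step 3. Let $R$ equal $L-Y$ on $\Omega$ and zero elsewhere. Set $\alpha_i^2=\sum_jR_{ij}^2/\beta_j^2$. Sample $Z$ by Lemma 3, and return $X=H+Y+Z$.

---

Here $e_i$ is the $i$th unit vector, and terms with $\beta_j=0$ are omitted. This is harmless: $K_{ii}=0$ implies $Pe_i=0$, so that row $i$ of both $L$ and $Y$ vanishes.

**Theorem 2.** *Let $\Omega$ have degeneracy $D$, and let $t\ge10D$ be an integer. Almost surely, Algorithm 2 returns a matrix $X$ with $X_\Omega=G_\Omega$ and $\operatorname{rank}X\le r+6t$. Moreover,*

$$\mathbb E\|X-G\|^2\le\|\bar X-G\|^2+\Big(1+\frac{150D}t\Big)V_r(\bar X).\tag{12}$$

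*With a suitable choice of the level and of $t$, it returns a feasible $X$ of rank at most $r+60(\sqrt{Dr}+D)$ such that $\mathbb E\|X-G\|^2\le F_r(\bar X)$.*

*Proof.* Assume $\operatorname{rank}\bar X>r$, and write $V=V_r(\bar X)$. Each problem in Step 2 has at most $D+1$ equality constraints, and its penalty matrix $C_j$ satisfies $\langle K,C_j\rangle\le\omega$. Since $m+2\omega=m+(D+1)+\omega+4$, Proposition 3 applies. Let $n=\operatorname{rank}L$. Summing (9) over the columns gives

$$\mathbb E\big[\|Y-W\|^2+\omega\|\alpha\|^2\big]\le\|L-W\|^2+V=\theta^2(n-m).\tag{13}$$

The matrix $W$ has $n$ singular values equal to $\theta$, and $\operatorname{rank}Y\le m+2\omega$. The Eckart–Young theorem gives $\|Y-W\|^2\ge\theta^2(n-m-2\omega)$. So (13) implies $\mathbb E\|\alpha\|^2\le2\theta^2$. Also $\|\beta\|^2\le D\operatorname{Tr}K$, and hence by (6),

$$\mathbb E\|\alpha\|^2\|\beta\|^2\le2DV.\tag{14}$$

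The last constraint in Step 2 gives $\langle W-G^0,Y-L\rangle=0$. Therefore

$$\|Y-G^0\|^2-\|Y-W\|^2=\|L-G^0\|^2-\|L-W\|^2.$$

Together with (13), this yields

$$\mathbb E\|Y-G^0\|^2\le\|\bar X-G\|^2+V.\tag{15}$$

The residual $R$ is supported on $\Omega_2$. Put $\gamma_{ij}=R_{ij}/(\alpha_i\beta_j)$ where $R_{ij}\ne0$, and $\gamma_{ij}=0$ elsewhere. Then $\sum_{u\in N(v)}\gamma_{uv}^2$ is at most one for a row $v$ and is zero for a column $v$. So Lemma 3 applies conditionally on $Y$. The output is feasible, and its rank is at most $r+2D+10+4t\le r+6t$.

The matrix $Y+R-G^0$ is obtained from $Y-G^0$ by setting the entries in $\Omega$ to zero. Since $\mathbb E[Z\mid Y]=R$,

$$\mathbb E\|X-G\|^2=\mathbb E\|Y+R-G^0\|^2+\mathbb E\|Z-R\|^2\le\mathbb E\|Y-G^0\|^2+\frac{75}t\,\mathbb E\|\alpha\|^2\|\beta\|^2.$$

Now (14) and (15) give (12).

For the last assertion, take $t=\max\{10D,\lceil5\sqrt{Dr}\rceil\}$ and use the level $r'=r+\lceil150Dr/t\rceil$. Proposition 1(b) gives $(1+150D/t)V_{r'}(\bar X)\le V_r(\bar X)$. Finally, $r'+6t\le r+60(\sqrt{Dr}+D)$. ∎

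## 4 Semidefinite problems with a prescribed diagonal

Let $G$ be symmetric. In (1) and (2), take the constraints to be $X\succeq0$ and $\operatorname{diag}(X)=d$. The relaxation is again an SDP, and $\mathrm{rel}_r\le\mathrm{opt}_r$. When $d$ is the vector of ones, this is the nearest low rank correlation matrix problem [8, 25].

**Theorem 3.** *Let $\bar X\succeq0$, and let $t\ge1$ be an integer. One can sample a matrix $X\succeq0$ with $\operatorname{diag}(X)=\operatorname{diag}(\bar X)$ and $\operatorname{rank}X\le r+t+10$ such that*

$$\mathbb E\|X-G\|^2\le(1+30/t)F_r(\bar X).$$

*If $\bar X$ solves the relaxation, the right side is at most $(1+30/t)\,\mathrm{opt}_r$.*

*Proof.* Put $r'=r+t+5$. If $\operatorname{rank}\bar X\le r'$, return $\bar X$. Otherwise the splitting at level $r'$ has the form $\bar X=H+\theta P$ with $H\succeq0$. Let $\Pi=\Pi_{m+5}$.

If $P_{ii}>0$, then $\Pi_{ii}>0$ almost surely, and we set $\delta_i=(P_{ii}/\Pi_{ii})^{1/2}$. If $P_{ii}=0$, then $\Pi_{ii}=0$, and we set $\delta_i=1$. Define

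$$X=H+\theta\Lambda\Pi\Lambda,\qquad\Lambda=\mathrm{Diag}(\delta).$$

This matrix is positive semidefinite, has the required diagonal, and has rank at most $r'+5$.

Apply Proposition 3 with $w=e_i$, $\ell=Pe_i$, $B=e_i^T$ and $C=0$. The right side of (9) is $1-P_{ii}$. For every feasible $y$ we have $\langle\Pi e_i,y-\Pi e_i\rangle=P_{ii}-\Pi_{ii}$. The Cauchy–Schwarz inequality then gives

$$\|y-e_i\|^2=1-\Pi_{ii}+\|y-\Pi e_i\|^2\ge1-\Pi_{ii}+\Pi_{ii}(\delta_i^2-1)^2.$$

Summing over $i$, we obtain

$$\mathbb E\sum_i\Pi_{ii}(\delta_i^2-1)^2\le\mathbb E\operatorname{Tr}\Pi-m\le5.$$

The product $\delta_i\delta_j$ lies between $\delta_i^2$ and $\delta_j^2$, and $\sum_j\Pi_{ij}^2=\Pi_{ii}$. Hence

$$\mathbb E\|\Lambda\Pi\Lambda-\Pi\|^2\le\mathbb E\sum_{i,j}\Pi_{ij}^2\big[(\delta_i^2-1)^2+(\delta_j^2-1)^2\big]\le10.\tag{16}$$

Let $\bar\Pi=\mathbb E\Pi$. Proposition 2 gives $P\preceq\bar\Pi\preceq I$, and we have $\operatorname{Tr}(\bar\Pi-P)\le5$. Consequently

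$$\|\bar\Pi-P\|^2\le5,\qquad\mathbb E\|\Pi-\bar\Pi\|^2\le m+5-\|P\|^2=\operatorname{Tr}K+5.\tag{17}$$

Now write

$$X-G=\big[\bar X-G+\theta(\Pi-\bar\Pi)\big]+\theta(\bar\Pi-P)+\theta(\Lambda\Pi\Lambda-\Pi).$$

By (6), (17) and Proposition 1(c), the term in square brackets has mean square at most $F_{r'}(\bar X)+5\theta^2\le F_r(\bar X)-t\theta^2$. The triangle inequality, with (16) and (17), gives

$$\big(\mathbb E\|X-G\|^2\big)^{1/2}\le\big(F_r(\bar X)-t\theta^2\big)^{1/2}+(\sqrt5+\sqrt{10})\,\theta.$$

Since $(\sqrt5+\sqrt{10})^2<30$, the Cauchy–Schwarz inequality bounds the square of the right side by $(1+30/t)F_r(\bar X)$. ∎

## 5 Lower bounds

We return to the constraints $X_\Omega=G_\Omega$.

### 5.1 The gap of the relaxation

**Theorem 4.** *Let $c>0$ be arbitrary.*

*(a) Let $\Omega$ have degeneracy $D\ge1$, and let $p,q\ge2r$. There is a matrix $G$ such that every feasible $X$ with $\|X-G\|^2\le c\cdot\mathrm{rel}_r$ has rank larger than $r-1+D/4$.*

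*(b) Let $\Omega$ be a $\Delta\times\Delta$ block, and let $p,q\ge r-1+\Delta$. There is a matrix $G$ such that every such $X$ has rank at least $r-1+\Delta$.*

*Proof.* Suppose that, after deleting $r-1$ rows and $r-1$ columns, we can choose a matrix $G'$ on the remaining lines whose entries in $\Omega$ have no completion of rank at most $k$. After a permutation, put

$$G_M=\begin{bmatrix}MI_{r-1}&0\\0&G'\end{bmatrix}.$$

For the target $G_M$, Proposition 1(d) gives $\mathrm{rel}_r\le V_r(G_M)\le\|G'\|_*^2$, uniformly in $M$.

Suppose that for arbitrarily large $M$ there is a feasible $X_M$ of rank at most $r-1+k$ with $\|X_M-G_M\|^2\le c\|G'\|_*^2$. The inverse of its leading block tends to zero, while its other blocks stay bounded. The Schur complement of the leading block has rank at most $k$. Along a subsequence it converges to a matrix that agrees with $G'$ on $\Omega$, which is a contradiction. So for large $M$, every feasible $X$ with squared error at most $c\cdot\mathrm{rel}_r$ has rank at least $r+k$.

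For (b), delete lines outside the block, put $I_\Delta$ on the block, and take $k=\Delta-1$.

For (a), there is a nonempty $p_0\times q_0$ submatrix in which every line contains at least $D$ positions of $\Omega$. Otherwise, repeatedly removing a line with fewer than $D$ such positions would show that the degeneracy is less than $D$. This submatrix contains at least $D(p_0+q_0)/2$ positions of $\Omega$.

Delete $r-1$ of the $p$ rows and $r-1$ of the $q$ columns, uniformly and independently. A row survives with probability $a>1/2$ and a column with probability $b>1/2$. Since

$$abD(p_0+q_0)/2>(D/4)(ap_0+bq_0),$$

some outcome leaves a $p'\times q'$ submatrix with more than $D(p'+q')/4$ positions of $\Omega$.

Take $k=\lfloor D/4\rfloor$. The $p'\times q'$ matrices of rank at most $k$ are the image of a polynomial map in $k(p'+q')$ variables. Hence almost every choice of values on these positions has no completion of rank at most $k$. Extending such a choice by zeros gives $G'$. ∎

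Let $\mathrm{gap}(\Omega,r)$ be the least $k\ge0$ such that $\mathrm{opt}_{r+k}\le\mathrm{rel}_r$ for every $G$. Let $\Delta$ be the largest number of positions of $\Omega$ in a column. For $p,q\ge2r$, Theorems 1, 2 and 4 give

$$\frac D4-1<\mathrm{gap}(\Omega,r)\le\min\big\{\Delta+4,\ 60(\sqrt{Dr}+D)\big\}.\tag{18}$$

Thus, as $r\to\infty$, we have $\mathrm{gap}(\Omega,r)=o(r)$ if and only if $D=o(r)$.

### 5.2 Computational hardness

It is NP-hard to decide whether a square matrix with some prescribed rational entries has a real completion of rank at most three [21]; see also [22]. A direct sum amplifies this statement.

**Proposition 4.** *Fix $0<\delta<1$, and let $r$ and $\Delta$ be part of the input. Consider partial matrices with at most $\Delta$ prescribed entries in each column. It is NP-hard to distinguish those with a completion of rank at most $r$ from those with no completion of rank at most $r+\Delta^{1-\delta}$.*

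*Proof.* Take an $n\times n$ partial matrix with $n\ge2$. Place $l=n^{\lceil1/\delta\rceil}$ copies of it along the diagonal, and prescribe zeros in all the other blocks. The minimum rank of a completion is multiplied by $l$, so it is either at most $3l$ or at least $4l$. Take $r=3l$ and $\Delta=ln$. Then $\Delta^{1-\delta}<l$. ∎

## 6 Conclusion

We have shown that one SDP and one Gaussian subspace suffice to match, in expected squared error, the best constrained approximation of rank $r$. All the constraints are kept exactly, and the rank grows by at most $\Delta+4$ when each column enters at most $\Delta$ constraints. The same projection inequality gives guarantees for arbitrary patterns of prescribed entries, for correlation matrices, and for the fully observed nuclear norm model.

Two questions remain open. We do not know whether the term $\sqrt{Dr}$ in (18) can be replaced by $O(D)$. Also, our comparison with the rank constrained optimum needs a strongly convex objective, so it does not cover the unobserved entries that [12] allows.
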